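# THE CONTRACTION CONSTANT OF RELU FOR THE ABSOLUTE RADEMACHER COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise bounds based on the absolute Rademacher complexity pay a constant at each activation: 2 for a 1-Lipschitz function and, by a recent refinement, 3/2 for ReLU. Both constants are attained if the activation may change from one sample point to the next. We ask what they become when a single activation is applied everywhere, and show that neither remains optimal. First, the best constant for ReLU lies between 7/6 and 1.38, and equals 7/6 on samples of three or four points. Second, the constant is at most 1.76 for every even activation and is bounded away from 2 uniformly over all activations. Finally, we prove a sharp $L^1$-to-$L^2$ contraction inequality for Gaussian processes and even activations. It implies that the ReLU constant for large i.i.d. samples lies in $(1,1.15]$, strictly below its value on three points. The exact constants for arbitrary sample size remain open.

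## 1 INTRODUCTION

The contraction principle of Ledoux & Talagrand (1991) is the standard way to remove a nonlinearity from a Rademacher average. When the average contains an absolute value, removing a 1-Lipschitz function costs a factor 2.

Anonymous (2027) propagates this absolute complexity through a network one coordinate at a time. By writing $\mathrm{relu}(x)=(x+|x|)/2$, that work lowers the factor to $3/2$ for ReLU. The factor then multiplies the weights in the comparison systems for ResNets and Neural ODEs, so it enters the exponent of the resulting bounds. It is therefore natural to ask for its true value.

At first sight nothing can be gained. Consider two sample points and the class $\{(1,1),(-1,-1)\}$. Applying the identity at the first point and ReLU at the second multiplies the complexity by exactly $3/2$. With the absolute value in place of ReLU, the factor is exactly 2. A network, however, applies the same function at every point, and we show that this lowers both constants.

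Our main contributions are the following:

- **The ReLU constant.** It lies in $[7/6,\,1.38]$. For samples of at most four points we determine it exactly, for every leaky ReLU as well (Theorem 2).
- **The classical factor 2.** It can be replaced by 1.76 for even activations (Theorem 1), and by 1.99 for any fixed activation (Theorem 3).
- **A sharp Gaussian inequality.** For even activations, the $L^2$ norm of the supremum after the activation is at most the $L^1$ norm of the supremum before it (Theorem 4). The large-sample constant of ReLU is consequently at most 1.15 (Theorem 5).

## 2 RELATED WORK

**Contraction constants**

| Activation | Previously | Arbitrary samples | Large i.i.d. samples |
|---|---|---|---|
| ReLU | $[13/12,\ 3/2]$ | $[7/6,\ 1.38]$ | $(1,\ 1.15]$ |
| Worst even 1-Lipschitz | $\le 2$ | $[4/3,\ 1.76]$ | $\le 1.3$ |
| Worst 1-Lipschitz | $\le 2$ | $[1.54,\ 1.99]$ | $[\sqrt2,\ 1.63]$ |

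Table 1: Bounds on the best constant for a fixed activation vanishing at zero.

The best earlier upper bounds we know are those of Ledoux & Talagrand (1991) and Anonymous (2027). Neyshabur et al. (2015) gave a three-point class whose complexity ReLU increases by $13/12$. Our example for $7/6$ is obtained by lengthening one vector in theirs. Huang et al. (2026) refine the inequality without absolute values for piecewise activations. Golowich et al. (2018) keep the factor 2 but move it inside a logarithm, which limits its accumulation over layers. Our subject is the constant for one activation.

**Rademacher and Gaussian sums**

Several of our tools are borrowed. The improved spectral gap for even functions is the device behind the sharp Khintchine–Kahane inequality of Latała & Oleszkiewicz (1994). Our estimates of products of cosines follow the method of Prawitz (1972), as used by Keller & Klein (2022). We also use the antichain argument of Erdős (1945) and the sign-crossing argument of Karlin & Novikoff (1963). The expected area in the proof of Lemma 8 is, up to normalization, the Gaussian representation of the second intrinsic volume (Tsirelson, 1985).

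## 3 ABSOLUTE RADEMACHER COMPLEXITY AND CONTRACTION

### 3.1 PRELIMINARIES

Throughout, $\varepsilon$ is uniform on $\{-1,1\}^n$, $\gamma$ and $\gamma'$ are independent standard Gaussian vectors, and $Z$ is a standard normal variable. We write $|t|$ for the Euclidean norm. For a class $\mathcal F$ bounded on a sample $x_1,\dots,x_n$,

$$Rad^{abs}(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\varepsilon_if(x_i)\Big|.$$

A *contraction* is a 1-Lipschitz function $\mathbb R\to\mathbb R$ vanishing at zero. We quote three results.

**Lemma 1** (Ledoux & Talagrand, 1991, Theorem 4.12 and (4.20)). *Let $T\subset\mathbb R^n$ be bounded, let $g_i$ be contractions, and let $\Psi$ be convex and nondecreasing. Then*

$$\mathbb E\,\Psi\Big(\sup_{t\in T}\sum_i\varepsilon_ig_i(t_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in T}\langle\varepsilon,t\rangle\Big),\qquad \mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_ig_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}|\langle\varepsilon,t\rangle|.$$

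Conditioning on the $|\gamma_i|$ gives the same statements with $\gamma$ in place of $\varepsilon$.

**Lemma 2** (Latała & Oleszkiewicz, 1994; 1999). *Every seminorm $N$ on $\mathbb R^n$ satisfies $\mathbb EN(\varepsilon)^2\le2(\mathbb EN(\varepsilon))^2$ and $\mathbb EN(\gamma)^2\le\frac\pi2(\mathbb EN(\gamma))^2$.*

**Lemma 3** (Ehrhard, 1983). *If $X:\mathbb R^n\to\mathbb R$ is convex, then $u\mapsto\Phi^{-1}(\mathbb P(X(\gamma)\le u))$ is concave, where $\Phi$ is the standard normal distribution function.*

### 3.2 CONTRACTION CONSTANTS

Let $\kappa_n(g)$ be the smallest constant such that

$$Rad^{abs}(g\circ\mathcal F)\le\kappa_n(g)\,Rad^{abs}(\mathcal F)$$

for all classes and all samples of size $n$. Put $\kappa(g)=\sup_n\kappa_n(g)$. The sequence $\kappa_n(g)$ is nondecreasing, since we may add a point at which every function vanishes.

Replacing the set of vectors $(f(x_i))_{i\le n}$ by its closed symmetric convex hull leaves the right side unchanged and cannot decrease the left side. We therefore work with a compact convex set $K=-K\ne\{0\}$. For contractions $g_i$, define

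$$N(x)=\max_{t\in K}\langle x,t\rangle,\qquad X(x)=\max_{t\in K}\sum_ix_ig_i(t_i),\qquad Y(x)=\max\{X(x),X(-x)\}.$$

These functions are convex and nonnegative. When all $g_i$ equal $g$, we have $\kappa_n(g)=\sup_K\mathbb EY(\varepsilon)/\mathbb EN(\varepsilon)$. For either $\varepsilon$ or $\gamma$, symmetry gives

$$\mathbb EY\le u+2\,\mathbb E(X-u)_+\qquad\text{for all }u\in\mathbb R.\tag{1}$$

For $v\neq0$, the support function of the section of $K$ orthogonal to $v$ is

$$M_v(x)=\max\{\langle x,t\rangle:\ t\in K,\ \langle v,t\rangle=0\}.$$

### 3.3 LEMMAS

An even activation does not distinguish $t$ from $-t$. We may therefore discard half of $K$ before applying Lemma 1. The next lemma records the gain.

**Lemma 4** (Halving). *Let the $g_i$ be even contractions, let $v\ne0$, and let $\Psi$ be convex and nondecreasing. For either $\varepsilon$ or $\gamma$,*

$$2\,\mathbb E\Psi(X)\le\mathbb E\Psi(N)+\mathbb E\Psi(M_v).$$

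**Lemma 5** (Variance). *If $\Gamma=-\Gamma$ is compact and $M(x)=\max_{t\in\Gamma}\langle x,t\rangle$, then $\operatorname{Var}M(\varepsilon)\le\max_{t\in\Gamma}|t|^2$.*

**Lemma 6** (Two orthogonal sums). *Let $a,b\in\mathbb R^n$ be orthonormal and let $m=\max\{|\langle\varepsilon,a\rangle|,|\langle\varepsilon,b\rangle|\}$. Then $\mathbb E(1-m/1.15)_+\le0.362$.*

**Lemma 7** (One free sign). *Let every $g_i$ be the absolute value. For all $j$ and $u$,*

$$\mathbb P(X(\varepsilon)>u\mid\varepsilon_j=1)\le\mathbb P(N(\varepsilon)>u).$$

## 4 ANALYSIS ON ARBITRARY SAMPLES

**Theorem 1.** *If the $g_i$ are even contractions, then $\mathbb EY(\varepsilon)\le1.76\,\mathbb EN(\varepsilon)$. In particular, $\kappa(g)\le1.76$ for every even contraction $g$.*

The proof cuts $K$ orthogonally to its longest vector. If the section has small radius, Lemmas 4 and 5 show that little is lost. If it has large radius, $K$ contains two long orthogonal vectors. Lemma 6 then prevents $N$ from being nearly zero on half of the cube, which a factor close to 2 would require. Complete proofs are in the appendix.

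**Theorem 2.** *Let $g(x)=\alpha x+\beta|x|$ with $\alpha,\beta\ge0$. Then*

$$\kappa_1(g)=\kappa_2(g)=\alpha+\beta,\qquad\kappa_3(g)=\kappa_4(g)=\alpha+\tfrac43\beta,\qquad\kappa(g)\le\alpha+1.76\,\beta.$$

*In particular, $\kappa_3(\mathrm{relu})=\kappa_4(\mathrm{relu})=7/6$, and for every class and every sample,*

$$Rad^{abs}(\mathrm{relu}\circ\mathcal F)\le1.38\,Rad^{abs}(\mathcal F).$$

**Remark 1.** For an odd contraction, $Y=X$, so Lemma 1 gives the constant 1. An activation $g$ with $g(0)=0$, odd part $g_o$ and even part $g_e$ therefore has $\kappa(g)\le\mathrm{Lip}(g_o)+1.76\,\mathrm{Lip}(g_e)$. For the centered softplus $\log((1+e^x)/2)$, this is again 1.38.

### 4.1 GENERAL ACTIVATIONS

**Theorem 3.** *Every contraction $g$ has $\kappa(g)\le1.99$. Some contraction has $\kappa(g)>1.54$.*

The value 1.99 is not optimized. What matters is that the gap below 2 is uniform in $g$ and $n$. A class with ratio close to 2 must essentially consist of multiples of $(1,1)$, or of $(1,-1)$, on two sample points. For those classes, a single activation loses nothing.

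## 5 ANALYSIS ON LARGE SAMPLES

The example attaining $7/6$ depends on the discreteness of three signs. We now fix the class and let the sample grow. Define

$$\kappa^{iid}(g)=\sup_{P,\mathcal F}\ \lim_{n\to\infty}\frac{\mathbb E\,Rad^{abs}(g\circ\mathcal F)}{\mathbb E\,Rad^{abs}(\mathcal F)}.$$

Here the sample is drawn i.i.d. from $P$. The class $\mathcal F$ is countable, uniformly bounded and $P$-Donsker, and contains a function that is nonzero in $L^2(P)$. The limit is a ratio of Gaussian suprema.

In the Gaussian setting, the gain from cutting in a random direction can be computed exactly.

**Lemma 8** (Random section). $\ \mathbb E\,M_{\gamma'}(\gamma)^2=\mathbb EN(\gamma)^2-\mathbb E|\nabla N(\gamma)|^2.$

Lemma 4 recovers half of the gradient term. This is exactly the amount that the Poincaré inequality for even functions needs to pass from a second moment to a first moment.

**Theorem 4** ($L^1$-to-$L^2$ contraction). *For every nonempty bounded $T\subset\mathbb R^n$ and all even contractions $g_i$,*

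$$\Big(\mathbb E\Big[\sup_{t\in T}\sum_i\gamma_ig_i(t_i)\Big]_+^2\Big)^{1/2}\le\mathbb E\sup_{t\in T}\Big|\sum_i\gamma_it_i\Big|.$$

*The constant 1 is optimal.*

To restore the absolute value on the left, we use convexity.

**Lemma 9.** *If $X:\mathbb R^n\to[0,\infty)$ is convex and Lipschitz, then $\mathbb E\max\{X(\gamma),X(-\gamma)\}\le1.3\,(\mathbb EX(\gamma)^2)^{1/2}$.*

**Theorem 5.** *Every even contraction has $\kappa^{iid}(g)\le1.3$, and*

$$1<\kappa^{iid}(\mathrm{relu})\le1.15<\tfrac76=\kappa_3(\mathrm{relu}).$$

*The supremum of $\kappa^{iid}(g)$ over all contractions lies in $[\sqrt2,\,1.63]$.*

Thus ReLU can increase the complexity of a fixed class even in the limit, but by strictly less than it can on three points.

## 6 ANALYSIS ON RESNETS AND NEURAL ODES

Theorem 2 can be substituted directly into the comparison systems of Anonymous (2027). Let $z$ be the vector of absolute Rademacher complexities of the hidden coordinates. Absolute values and inequalities below are entrywise.

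**Corollary 1.** *For the networks $y_{k+1}=y_k+\mathrm{relu}(W_ky_k+b_k)$ with $y_0=x$, $|W_k|\le A_k$ and $|b_k|\le B_k$,*

$$z_{k+1}\le z_k+1.38\,\big(A_kz_k+B_k/\sqrt n\big).$$

*For the flows $\dot y=\mathrm{relu}(W(s)y+b(s))$ with $y(0)=x$, measurable $W,b$, and continuous envelopes $|W(s)|\le A(s)$, $|b(s)|\le B(s)$, we have $z(s)\le\zeta(s)$, where*

$$\dot\zeta=1.38\,\big(A(s)\zeta+B(s)/\sqrt n\big),\qquad\zeta(0)=z(0).$$

In this normalization, the earlier systems have $3/2$ in place of 1.38.

## 7 CONCLUSION

Applying one activation at every sample point makes both standard contraction constants non-optimal. We found the ReLU constant exactly for at most four points, confined it to $[7/6,1.38]$ in general, and showed that its large-sample value is strictly smaller than $7/6$.

We have not determined $\kappa_n(\mathrm{relu})$ for $n\ge5$, and conjecture that it stays equal to $7/6$. We also do not know whether Theorem 4 holds for Rademacher signs. If it does, then $\kappa(\mathrm{relu})\le(1+\sqrt2)/2$.

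## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. A structural approach to path-norm-based generalization bounds for neural networks. Submitted to ICLR, 2027.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 1983.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

J. Huang, M. Sun, and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. *Advances in Mathematics*, 407, 2022.

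R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.

R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, 27, 1999.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

H. Prawitz. Limits for a distribution, if the characteristic function is given in a finite domain. *Skandinavisk Aktuarietidskrift*, 1972.

B. S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. *Theory of Probability and Its Applications*, 30, 1985.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A PROOFS

**Lemma 4** (Halving).

*Proof.* Let $K_+=\{t\in K:\langle v,t\rangle\ge0\}$ and $h(x)=\max_{t\in K_+}\langle x,t\rangle$. The $g_i$ are even, so the maximum defining $X$ may be taken over $K_+$. Lemma 1 gives $\mathbb E\Psi(X)\le\mathbb E\Psi(h)$.

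Since $K=K_+\cup(-K_+)$, the larger of $h(x)$ and $h(-x)$ equals $N(x)$. We claim that the smaller equals $M_v(x)$. Both are at least $M_v(x)$, because the section is symmetric and lies in $K_+$.

Conversely, choose $t\in K_+$ and $s\in-K_+$ with $\langle x,t\rangle=h(x)$ and $\langle x,s\rangle=h(-x)$. The segment from $t$ to $s$ meets $v^\perp$. At the meeting point, $\langle x,\cdot\rangle$ is at least $\min\{h(x),h(-x)\}$. This proves the claim, so

$$\Psi(h(x))+\Psi(h(-x))=\Psi(N(x))+\Psi(M_v(x)).$$

Taking expectations finishes the proof. □

**Lemma 5** (Variance).

*Proof.* Let $\varepsilon^i$ be $\varepsilon$ with coordinate $i$ flipped, and put $D_iM=(M(\varepsilon)-M(\varepsilon^i))/2$. If $t$ attains $M(\varepsilon)$, then $D_iM\le\varepsilon_it_i$. Each $D_iM$ is symmetrically distributed, so

$$\sum_i\mathbb E(D_iM)^2=2\,\mathbb E\sum_i(D_iM)_+^2\le2\max_{t\in\Gamma}|t|^2.$$

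In the Walsh expansion, the left side is $\sum_I|I|\,\widehat M(I)^2$. Since $M$ is even, its coefficients with $|I|=1$ vanish. The left side is therefore at least $2\operatorname{Var}M$. □

**Lemma 6** (Two orthogonal sums).

*Proof.* We first show that

$$\cos^4y\ge1-y/1.035\qquad\text{for }y\ge0.\tag{2}$$

Only $y\le1.035$ matters. The second derivative of $\cos^4y$ is $4\cos^2y\,(4\sin^2y-1)$. The function is thus concave on $[0,\pi/6]$ and convex on $[\pi/6,\pi/2]$. On $[\pi/6,1.035]$, the tangent at $\pi/4$ gives

$$\cos^4y\ge\tfrac{1+\pi}4-y\ge1.035-y\ge1-y/1.035.$$

On $[0,\pi/6]$, inequality (2) follows from concavity and its validity at the two endpoints.

Write $S=\langle\varepsilon,a\rangle$, $S'=\langle\varepsilon,b\rangle$ and $G=\cos^2(0.9S)\cos^2(0.9S')$. If $m\le1.15$, then $G\ge\cos^4(0.9m)$. So (2) gives $G\ge(1-m/1.15)_+$ everywhere. Expanding the product,

$$4G=1+\cos(1.8S)+\cos(1.8S')+\tfrac12\cos\big(1.8(S+S')\big)+\tfrac12\cos\big(1.8(S-S')\big).$$

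Each cosine has expectation $\prod_i\cos y_i$ for a vector $y$ of norm $1.8$ or $1.8\sqrt2$. All coordinates satisfy $|y_i|<\pi$. Call a coordinate large if $|y_i|>\pi/2$. There is at most one large coordinate when $|y|=1.8$, and there are at most two when $|y|=1.8\sqrt2$.

- With no large coordinate, the product is at most $e^{-|y|^2/2}$.
- With one, the product is nonpositive.
- With two, say $y_1$ and $y_2$, it is at most $\cos^2\frac{|y_1|+|y_2|}2\le\cos^2(1.8)$, since $\frac\pi2<\frac{|y_1|+|y_2|}2\le1.8$.

We have $e^{-1.62}<0.198$ and $e^{-3.24}<\cos^2(1.8)<0.052$. Hence $\mathbb EG\le(1+0.396+0.052)/4=0.362$. □

**Lemma 7** (One free sign).

*Proof.* Consider maxima over any compact set of pairs $(c,d)$. The quantity $\max(c+|d|)$ equals the larger of $\max(c+d)$ and $\max(c-d)$. The quantity $\max(c-|d|)$ is at most the smaller of them.

Consequently, with the other signs fixed, replacing $\varepsilon_i|t_i|$ by $\varepsilon_it_i$ cannot decrease the probability that a maximum exceeds $u$.

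Restrict the maximum defining $X$ to $\{t\in K:t_j\ge0\}$, where $|t_j|=t_j$. Make the replacement successively for all $i\ne j$. This gives

$$\mathbb P(X>u\mid\varepsilon_j=1)\le\mathbb P(N>u\mid\varepsilon_j=1).$$

The right side equals $\mathbb P(N>u)$ because $N$ is even. □

**Theorem 1** (Even activations).

*Proof.* Let $v$ be a longest vector of $K$. Put $M=M_v$, and let $\sigma$ be the largest norm of a vector in $K\cap v^\perp$. By (1) and Lemma 4, for every $u$,

$$\mathbb EY\le u+\mathbb E(N-u)_++\mathbb E(M-u)_+=\mathbb EN+\mathbb E(u-N)_++\mathbb E(M-u)_+.\tag{3}$$

First take $u=\mathbb EM$. Since $M\le N$, Lemma 5 gives

$$\mathbb EY\le\mathbb EN+\mathbb E|M-\mathbb EM|\le\mathbb EN+\sigma.\tag{4}$$

We may now assume $\sigma>0$. Because $|v|\ge\sigma$, the set $K$ contains $\sigma a$ and $\sigma b$ for some orthonormal $a,b$. Thus $N\ge\sigma m$ in the notation of Lemma 6. For $u=1.15\sigma$, that lemma gives $\mathbb E(u-N)_+\le0.362\,u$. Using $M\le N$ in (3),

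$$\mathbb EY\le2\,\mathbb EN-u+2\,\mathbb E(u-N)_+\le2\,\mathbb EN-0.3174\,\sigma.\tag{5}$$

Adding $0.3174$ times (4) to (5) yields $1.3174\,\mathbb EY\le2.3174\,\mathbb EN$. Finally, $2.3174/1.3174<1.76$. □

**Theorem 2** (ReLU and leaky ReLU).

*Proof.* The triangle inequality gives $\kappa_n(g)\le\alpha+\beta\,\kappa_n(|\cdot|)$. The bound for general $n$ follows from Theorem 1.

*Upper bounds for $n\le4$.* Let $X$ and $Y$ be defined with the absolute value. Identify $\varepsilon$ with the set $I=\{i:\varepsilon_i=1\}$, so that $X(I)$ is nondecreasing in $I$. Define

$$\mathcal H=\{I:X(I)>X(I^c)\}\cup\{I:X(I)=X(I^c),\ 1\in I\}.$$

This family is closed under supersets and contains exactly one set from each complementary pair. It follows that any two of its members intersect and that $\emptyset\notin\mathcal H$.

Fix $u$ and let $\mathcal G=\{I\in\mathcal H:X(I)>u\}$, which is also closed under supersets. Since $Y$ is even and equals $X$ on $\mathcal H$, we have $\mathbb P(Y>u)=2\,\mathbb P(\mathcal G)$. Suppose $\mathcal G$ is nonempty, and let $p_j$ be the fraction of its members that contain $j$. Lemma 7 gives

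$$\mathbb P(N>u)\ge\mathbb P(\mathcal G\mid\varepsilon_j=1)=p_j\,\mathbb P(Y>u).$$

There are three cases.

- If $\{j\}\in\mathcal G$, every member contains $j$, so $p_j=1$.
- If $\{j,k\}\in\mathcal G$, every member contains $j$ or $k$. The $2^{n-2}$ sets containing both form at least half of $\mathcal G$. Thus $p_j+p_k\ge3/2$.
- Otherwise every member has at least three elements, so $\sum_jp_j\ge3$.

For $n\le4$, each case gives some $p_j\ge3/4$. For $n\le2$, the family either contains a singleton or consists of the full set alone, so some $p_j=1$. Integrating over $u$ gives $\kappa_4(|\cdot|)\le4/3$ and $\kappa_2(|\cdot|)\le1$.

*Lower bounds.* A single positive value gives $\kappa_1(g)\ge\alpha+\beta$. For $n=3$, take

$$T=\{(1,0,1),\ (0,1,1),\ (1,-1,0)\}.$$

At $\varepsilon=\pm(1,1,-1)$, the absolute supremum is 0 before applying $g$. Afterwards it is at least $g(1)+g(-1)=2\beta$. At the other six sign vectors it is 2 before applying $g$, and one of the first two vectors gives $2(\alpha+\beta)$ afterwards. The ratio is at least

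$$\frac{12(\alpha+\beta)+4\beta}{12}=\alpha+\tfrac43\beta.\qquad\square$$

**Theorem 3** (General activations).

*Proof.* Assume $n\ge3$. By rescaling $K$ and replacing $g$ with $g(c\,\cdot)/c$, normalize $\mathbb EN=1$. Let $W$ be a set of $2^{n-1}$ sign vectors on which $N$ is smallest, and put $\theta=2\,\mathbb E[N1_W]$. Apply (1) and Lemma 1 with $u$ a median of $N$. This gives

$$\mathbb EY\le2\,\mathbb E[N1_{W^c}]=2-\theta.$$

It remains to treat $\theta<0.01$.

*Step 1: a longest vector is concentrated on two coordinates.* Let $v$ be a longest vector of $K$, with coordinates ordered so that $|v_1|\ge|v_2|\ge\cdots$. Put $S=\langle\varepsilon,v\rangle$, so that $|S|\le N$. By Lemma 5,

$$|v|\ge\sqrt{\operatorname{Var}N}\ge\mathbb E[(N-1)(1_{W^c}-1_W)]=1-\theta>0.99.$$

Suppose $v_3\ne0$ and fix $\varepsilon_4,\dots,\varepsilon_n$. Orient the first three coordinates by the signs of $v$. The choices of these three signs with $|S|<|v_3|$ form an antichain, so there are at most three of them. Hence $N\ge|v_3|$ on a subset of $W$ of probability at least $1/8$. It follows that $|v_3|\le4\theta<0.04$.

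Let $\rho^2=\sum_{i\ge3}v_i^2$. For $i\ge3$ we have $36|v_i|<\pi/2$, so both $\mathbb E\cos(18S)$ and $\mathbb E\cos(36S)$ are at most $e^{-162\rho^2}$. By (2) and the identity $8\cos^4y=3+4\cos2y+\cos4y$,

$$0.455\le\mathbb E[(1-9N)1_W]\le\mathbb E\cos^4(9S)\le\frac{3+5e^{-162\rho^2}}8.$$

Thus $\rho^2\le0.0128$, and $|v_1|+|v_2|\ge\sqrt{0.99^2-0.0128}>0.98$.

*Step 2: the same holds for all of $K$.* Choose $s\in\{-1,1\}$ with $sv_1v_2\ge0$. Let $A=\{\varepsilon_1\varepsilon_2=s\}$, and put

$$p=\mathbb P(W\cap A)=\mathbb P(A^c\setminus W).$$

On $A$ we have $N\ge0.98-|R|$, where $R=\sum_{i\ge3}\varepsilon_iv_i$ is independent of $A$. Integrating over $W\cap A$ and using Cauchy–Schwarz,

$$0.98\,p\le\theta/2+\sqrt{\rho^2p/2}\le0.005+0.08\sqrt p.$$

Hence $\sqrt p\le1/8$. Lemma 2 gives $\operatorname{Var}N\le1$, so

$$\mathbb E[N\mid A^c]\le\theta+2\,\mathbb E[N1_{A^c\setminus W}]\le\theta+2(p+\sqrt p)<0.3.$$

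On $A^c$ we have $\langle\varepsilon,t\rangle=\varepsilon_1(t_1-st_2)+\sum_{i\ge3}\varepsilon_it_i$. Jensen's inequality now gives

$$\max_{t\in K}|t_1-st_2|\le0.3,\qquad\mathbb E\max_{t\in K}\Big|\sum_{i\ge3}\varepsilon_it_i\Big|\le0.3.$$

It also gives $\max_{t\in K}|t_1|\le\mathbb EN=1$.

*Step 3: two coordinates.* Replace $g(t_2)$ by $g(st_1)$, and apply the second inequality of Lemma 1 to the coordinates $i\ge3$. We obtain

$$\mathbb EY\le\mathbb E\max_{|x|\le1}|\varepsilon_1g(x)+\varepsilon_2g(sx)|+0.3+0.6.$$

If $s=1$, the first term is $\max_{|x|\le1}|g(x)|\le1$. If $s=-1$, it is $\max_{[0,1]}|g_e|+\max_{[0,1]}|g_o|$, where $g_e$ and $g_o$ are the even and odd parts of $g$. This is also at most 1, because both parts vanish at zero and, almost everywhere,

$$|g_e'(x)|+|g_o'(x)|=\max\{|g'(x)|,|g'(-x)|\}\le1.$$

Thus $\mathbb EY\le1.9$ when $\theta<0.01$, which proves the upper bound.

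*Lower bound.* Let $\delta=k^{-1/2}$ and $g_\delta(x)=|x+\delta|-\delta$. Take the class $\{\pm(1,\delta,\dots,\delta)\}\subset\mathbb R^{k+1}$, and put $R=\delta\sum_{i\ge2}\varepsilon_i$. The absolute supremum is $|\varepsilon_1+R|$ before the activation, and

$$\max\{|\varepsilon_1+R|,\ |(1-2\delta)\varepsilon_1-R|\}$$

after it. By the central limit theorem and $\mathbb ER^2=1$, the ratio of expectations tends to

$$\frac{1+\mathbb E|Z|}{\mathbb E\max\{1,|Z|\}}>\frac{1.7978}{1.1667}>1.54.\qquad\square$$

**Lemma 8** (Random section).

*Proof.* Consider the random symmetric planar convex set

$$Q=\{(\langle\gamma,t\rangle,\langle\gamma',t\rangle):t\in K\}.$$

Let $r(\vartheta)$ be its radial function and $f(\vartheta)$ its support function. The two classical formulas for area give

$$\int_0^{2\pi}r^2\,d\vartheta=2\operatorname{area}(Q)=\int_0^{2\pi}(f^2-f'^2)\,d\vartheta.\tag{6}$$

They remain valid when $Q$ is a segment.

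For each $\vartheta$, the pair

$$\gamma_\vartheta=\gamma\cos\vartheta+\gamma'\sin\vartheta,\qquad\gamma'_\vartheta=-\gamma\sin\vartheta+\gamma'\cos\vartheta$$

has the law of $(\gamma,\gamma')$. Almost surely,

$$r(\vartheta)=M_{\gamma'_\vartheta}(\gamma_\vartheta),\qquad f(\vartheta)=N(\gamma_\vartheta),\qquad f'(\vartheta)=\langle\nabla N(\gamma_\vartheta),\gamma'_\vartheta\rangle.$$

Their second moments are $\mathbb EM_{\gamma'}(\gamma)^2$, $\mathbb EN^2$ and $\mathbb E|\nabla N|^2$, independently of $\vartheta$. Take expectations in (6). □

**Theorem 4** ($L^1$-to-$L^2$ contraction).

*Proof.* Let $K$ be the closed symmetric convex hull of $T$. It suffices to show $\mathbb EX^2\le(\mathbb EN)^2$. Apply Lemma 4 with $\Psi(x)=x_+^2$ and $v=\gamma'$, then average over $\gamma'$. Lemma 8 gives

$$\mathbb EX^2\le\mathbb EN^2-\tfrac12\mathbb E|\nabla N|^2.$$

Since $N$ is even, its Hermite expansion has no term of degree one. Therefore $\operatorname{Var}N\le\frac12\mathbb E|\nabla N|^2$, and the inequality follows.

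For optimality, let $T$ be the standard basis and let every $g_i$ be the absolute value. Both sides are then asymptotic to $\sqrt{2\log n}$. □

**Lemma 9** (Restoring the absolute value).

*Proof.* Put $q(z)=\inf\{u:\mathbb P(X(\gamma)\le u)\ge\Phi(z)\}$. Then $q(Z)$ has the law of $X(\gamma)$. The function $q$ is nonnegative and nondecreasing, and it is convex by Lemma 3. Inequality (1) with $u=q(0)$ gives

$$\mathbb E\max\{X(\gamma),X(-\gamma)\}\le2\,\mathbb E[q(Z)1_{Z>0}].$$

Let $w(z)=0.963\,(z+0.95)_+$, and let $\varphi=\Phi'$. From $\Phi(0.95)=0.82894\ldots$ and $\varphi(0.95)=0.25405\ldots$ we obtain

$$\begin{aligned}
\mathbb Ew(Z)&=0.963\,[\varphi(0.95)+0.95\,\Phi(0.95)]>1,\\
\mathbb E[Zw(Z)]&=0.963\,\Phi(0.95)>\sqrt{2/\pi},\\
\mathbb Ew(Z)^2&=0.963^2\,[1.9025\,\Phi(0.95)+0.95\,\varphi(0.95)]<1.69.
\end{aligned}$$

Thus $d(z)=w(z)-2\cdot1_{z>0}$ satisfies $\mathbb Ed(Z)\ge0$ and $\mathbb E[Zd(Z)]\ge0$. It is nonpositive on $(0,z_1]$, where $w(z_1)=2$, and nonnegative elsewhere.

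Let $L$ be the affine function agreeing with $q$ at $0$ and $z_1$. Its intercept and slope are nonnegative. Convexity of $q$ gives $(q-L)d\ge0$ everywhere, so $\mathbb E[qd]\ge\mathbb E[Ld]\ge0$. Consequently,

$$2\,\mathbb E[q(Z)1_{Z>0}]\le\mathbb E[q(Z)w(Z)]\le1.3\,(\mathbb Eq(Z)^2)^{1/2}.\qquad\square$$

**Theorem 5** (Large samples).

*Proof. Reduction to Gaussian vectors.* Let $\mathbb G$ be the centered Gaussian process with covariance $\mathbb E\,\mathbb G(f)\mathbb G(f')=\int ff'\,dP$. Uniformly bounded Donsker classes remain Donsker under Lipschitz maps and products, and their expected suprema converge (van der Vaart & Wellner, 1996, Theorem 2.10.6 and Lemma 2.3.11). Applied to the functions $(x,\varepsilon)\mapsto\varepsilon f(x)$, this gives

$$\sqrt n\,\mathbb E\,Rad^{abs}(\mathcal F)\to\mathbb E\sup_{f\in\mathcal F}|\mathbb G(f)|.$$

The same holds for $g\circ\mathcal F$.

By monotone convergence and $L^2$ approximation, it suffices to compare these limits for finitely many functions that are constant on the cells of a finite partition. If the cells have probabilities $p_i>0$, then $\mathbb G(f)=\sum_i\gamma_it_i$ with $t_i=\sqrt{p_i}f_i$. The activation acts through the contractions $g_i(t)=\sqrt{p_i}\,g(t/\sqrt{p_i})$, which are even when $g$ is even.

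*Upper bounds.* For even $g$, Theorem 4 and Lemma 9 give the constant 1.3. Splitting ReLU into its linear and even parts gives $(1+1.3)/2=1.15$. For a general contraction, Lemmas 1 and 2 give $\mathbb EX^2\le\frac\pi2(\mathbb EN)^2$. Lemma 9 then gives the constant $1.3\sqrt{\pi/2}<1.63$.

*Lower bound for ReLU.* Let $P$ be uniform on three points. For $\delta\ge0$, take

$$T_\delta=\{(1,0,1),\ (0,1,-\delta),\ (1,1,0)\}.$$

Then $\mathrm{relu}(T_\delta)=T_0$, so the limiting ratio is $J(0)/J(\delta)$, where

$$J(\delta)=\mathbb E\max\{|\gamma_1+\gamma_3|,\ |\gamma_2-\delta\gamma_3|,\ |\gamma_1+\gamma_2|\}.$$

Ties have probability zero. By dominated convergence, $J'(0)=-\mathbb E[\gamma_3\operatorname{sgn}(\gamma_2)1_E]$, where

$$E=\{|\gamma_1+\gamma_2|<|\gamma_2|,\ |\gamma_1+\gamma_3|<|\gamma_2|\}.$$

The first condition forces $-\gamma_1$ to have the sign of $\gamma_2$. Given $\gamma_1$ and $\gamma_2$, the second confines $\gamma_3$ to an interval centered at $-\gamma_1$. The Gaussian integral of $\gamma_3$ over an interval has the sign of the interval's center. Hence $J'(0)<0$, and the ratio exceeds 1 for small $\delta>0$.

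*Lower bound for general activations.* Take two points with probabilities proportional to $(\delta^2,1)$, the class $\{\pm(1,\delta)\}$, and $g_\delta(x)=|x+\delta|-\delta$. The limiting ratio is

$$\frac{\mathbb E\max\{|\gamma_1+\gamma_2|,\ |(1-2\delta)\gamma_1-\gamma_2|\}}{\mathbb E|\gamma_1+\gamma_2|}.$$

As $\delta\to0$, it tends to $\mathbb E(|\gamma_1|+|\gamma_2|)/\mathbb E|\gamma_1+\gamma_2|=\sqrt2$. □

**Corollary 1** (Comparison systems).

*Proof.* By the triangle inequality and $\mathbb E|\sum_i\varepsilon_i|\le\sqrt n$, the preactivations have complexities at most $Az+B/\sqrt n$. Theorem 2 gives the discrete recursion.

For the flow, the trajectories on a fixed sample are uniformly Lipschitz on bounded time intervals, so $z$ is continuous. The integral form of the equation and Theorem 2 give

$$z(s)\le z(0)+1.38\int_0^s\big(A(r)z(r)+B(r)/\sqrt n\big)\,dr.$$

The entries of $A$ are nonnegative, so iterating this inequality yields $z\le\zeta$. □
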